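\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\NP}{\mathsf{N}}
\newcommand{\Vs}{V^{\mathrm{safe}}}
\newcommand{\e}{\mathbf{e}}

\title{On the limit of safe learning in stochastic optimal control under temporal chance constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

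\begin{document}
\maketitle

\begin{abstract}
We consider an unknown Markov decision process with finitely many actions, a discounted reward, and a chance constraint on an arbitrary Borel property of the infinite sequence of state labels. A learner observes finite trajectories, starts from a strictly feasible stationary baseline, and must keep all its policies feasible with high probability. We determine, instance by instance, the largest reward it can reach. The result covers countable state spaces, and continuous ones on which the baseline's kernel has a known modulus of continuity in total variation. It assumes that the state records the progress of the specification and that rare transitions to unseen states cannot be ruled out. The limit is the value of a control problem that is robust over the harmonic functions of the baseline. One algorithm converges to this value, and no safe learner ever exceeds it, except with its allowed failure probability. As a consequence, a specification can be learned safely and optimally on all systems if and only if it is topologically open, that is, a reach-avoid specification after state augmentation. For any other specification, including invariance, no safe learner improves in the worst case on mixing the baseline with an unconstrained policy. On each finite system, the algorithm reaches the limit at the asymptotic rate $\tilde{\mathcal O}(n^{-1/2})$ in the number $n$ of episodes.
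\end{abstract}

\section{Introduction}
A controller for a safety-critical system is often required to satisfy a property of its whole trajectory with a prescribed probability. Typical properties are reaching a target without a collision (reach-avoid), never leaving a safe set (invariance), settling in a target (persistence), and returning to it forever (recurrence). When the dynamics are unknown, one would like to optimize a reward under such a constraint from trajectory data, using only feasible policies along the way. This requirement is called safe exploration.

Ni and Kamgarpour \cite{NK} achieve safe exploration for finite-horizon reach-avoid constraints. Following \cite{schmid}, they add to the state a flag that records the progress of the specification. They then run a log-barrier policy gradient method from a strictly feasible policy, and prove convergence under assumptions on the policy parameterization. Safe exploration is also available for additive constraints with a finite horizon \cite{liu,bura} or a discount \cite{NK2}. In all these settings, a trajectory of known length reveals the constraint up to a known error. Over a finite horizon, moreover, invariance is a special case of reach-avoid. Both facts fail when the deadline is removed. It is then natural to ask which specifications can still be learned safely, and how much reward a safe learner can obtain under the others.

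The literature on temporal objectives answers related questions without the safety requirement. A linear temporal logic objective has a uniform sample complexity only if it is decided within a bounded number of steps \cite{yang}; see also \cite{alur,akshay}. The obstacle is that transitions of tiny probability can change the outcome of an infinite run, and our negative results use this idea too. On the other hand, every $\omega$-regular objective on a finite Markov decision process (MDP) can be learned in the limit \cite{le,pala}. Safe exploration is different from both criteria: it asks for no uniform rate, but every intermediate policy must be feasible. It is closer to statistical verifiability, which Genin and Kelly \cite{genin} identify with topological openness. However, a safe learner has a second source of knowledge besides data, namely the guarantee that its baseline is feasible.

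Control methods exploit such knowledge by making sure that the system can return to a trusted state or backup controller \cite{moldovan,wabersich,wendl}. These constructions give sufficient conditions for safety. To our knowledge, it was not known how much can be inferred from the baseline's guarantee, or whether a different architecture could do better.

We answer these questions for finite action spaces, discounted rewards, a stationary baseline, and states that include the flag of the specification. We call an instance \emph{separable} if the baseline's kernel is Lipschitz in total variation for a known separable metric. Every countable instance is separable. Our contributions are the following.
\begin{enumerate}
\item We define the \emph{safe value} of an instance through the harmonic functions of the baseline. On a separable instance that contains states which the learner never sees, a learner that is safe with probability $1-\beta$ exceeds this value with probability at most $\beta$ (see Theorem~\ref{thm_converse}).
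\item We give a safe algorithm that reaches the safe value on every separable instance. It recommends only policies that eventually hand control to the baseline, so backup control loses nothing. On a finite instance, its gap after $n$ episodes is eventually $\tilde{\mathcal O}(n^{-1/2})$, with instance-dependent constants (see Theorem~\ref{thm_main}).
\item We show that the optimum can be learned safely on all instances, separable or not, exactly when the specification is a reach-avoid specification of the augmented system. Otherwise, for a threshold $\delta$ and a baseline margin $\nu$, there is a countable instance on which only the fraction $\nu/(\delta+\nu)$ of the optimum is attainable. This instance is finite if the specification is $\omega$-regular (see Theorem~\ref{thm_dichotomy}).
\end{enumerate}
Section~\ref{sec_problem} states the learning problem. Section~\ref{sec_value} introduces the safe value and proves that it cannot be exceeded. Section~\ref{sec_learning} presents the algorithm and the characterization of learnable specifications. Section~\ref{sec_conclusion} concludes, and the appendix contains the analysis of the algorithm.

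\subsection{Notation}
For a measure $\mu$ and a function $g$, we write $\mu g:=\int g\,d\mu$. The point mass at $s$ is $\e_s$. The total variation distance $\|\mu-\mu'\|_{\mathrm{TV}}$ is the supremum of $|\mu g-\mu' g|$ over measurable $g$ with values in $[0,1]$.

For a finite alphabet $\Sigma$, the set $\Sigma^\omega$ of infinite words carries the product topology. Thus $\Phi\subset\Sigma^\omega$ is open if every word of $\Phi$ has a prefix all of whose extensions lie in $\Phi$. The \emph{residual} of $\Phi$ after a finite word $u$ is $u^{-1}\Phi:=\{w\mid uw\in\Phi\}$. We use three standard facts about $\omega$-regular sets, which include all linear temporal logic specifications \cite{thomas}. They are closed under Boolean operations, residuals and topological interior. Each has finitely many residuals. Each nonempty one contains an ultimately periodic word.

\section{Problem formulation}\label{sec_problem}
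Consider an MDP with a standard Borel state space $\St$, a finite action space $\A$ with $|\A|\ge2$, a transition kernel $P$ and an initial state $s_0$. A policy may depend on the history and on a random seed drawn at time zero. In particular, a mixture of policies is a policy. We write $P^\pi$ and $\E^\pi$ for the law of the trajectory under $\pi$ and its expectation. Given measurable rewards $r_t:\St\times\A\to[0,1]$ and $\gamma\in[0,1)$, let
\[
V_r^\pi:=(1-\gamma)\,\E^\pi\Big[\sum_{t\ge0}\gamma^t r_t(s_t,a_t)\Big]\in[0,1].
\]
Finite-horizon rewards are a special case, up to a constant factor.

A measurable map $\ell:\St\to\Sigma$ labels the states, and a \emph{specification} is a Borel set $\Phi\subset\Sigma^\omega$. We write $P^\pi(\Phi)$ for the probability that $\ell(s_0)\ell(s_1)\cdots\in\Phi$.

\begin{prob}\label{problem}
Given $\delta\in(0,1)$, find policies whose reward approaches
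\[
V^*:=\sup_\pi V_r^\pi\quad\text{s.t.}\quad P^\pi(\Phi)\ge\delta .
\]
A policy that satisfies the constraint is called feasible.
\end{prob}

We extend the state augmentation of \cite{schmid,NK} to a general specification. The \emph{flag} at time $t$ is the residual $(\ell(s_0)\cdots\ell(s_t))^{-1}\Phi$, which is the set of continuations that would satisfy $\Phi$. There are countably many flags. For reach-avoid, the flags are $\emptyset$, $\Phi$ and $\Sigma^\omega$, which are the three auxiliary states of \cite{NK}. The flag is updated recursively, so it can always be appended to the state. We take this as done, write $y(s)$ for the flag of $s$, and put
\[
\G:=\{s\mid y(s)=\Sigma^\omega\},\qquad \K:=\{s\mid y(s)\neq\emptyset\}.
\]
Success is certain in $\G$, and failure is certain outside $\K$. We call the states of $\K\setminus\G$, and their flags, \emph{undecided}. A trajectory that reaches $\G$ stays in $\K$, and it reaches $\G$ exactly when its label sequence lies in the interior of $\Phi$. Hence \emph{$\Phi$ is open if and only if it coincides with the reach-avoid specification ``reach the flag $\Sigma^\omega$ and avoid the flag $\emptyset$''}.

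\begin{assumption}\label{ass_main}
\leavevmode
\begin{enumerate}
\item The map $y$ is measurable and $y(s_0)=\ell(s_0)^{-1}\Phi$. For all $(s,a)$, we have $y(s')=\ell(s')^{-1}y(s)$ for $P(\cdot|s,a)$-almost every $s'$.
\item A stationary Markov policy $\pi_0$, the \emph{baseline}, satisfies $P^{\pi_0}(\Phi)\ge\delta_0:=\delta+\nu$, where $\nu>0$.
\item The kernel $P_0$ of the Markov chain induced by $\pi_0$ satisfies
\[
\|P_0(\cdot|s)-P_0(\cdot|s')\|_{\mathrm{TV}}\le d(s,s')\quad\text{for all undecided }s,s'.
\]
Here $d\le1$ is a jointly measurable metric on $\St$, with $d(s,s')=1$ whenever $y(s)\ne y(s')$.
\end{enumerate}
\end{assumption}

The learner knows all of the above objects except $P$. A kernel is \emph{admissible} if it satisfies Assumption~\ref{ass_main}, and an \emph{instance} consists of the known objects and an admissible kernel. Point (2) is Slater's condition. Point (3) always holds for the discrete metric, so it only serves to record known regularity.

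An instance is \emph{separable} if $(\St,d)$ is separable. This holds whenever $\St$ is countable. It also holds for systems $x_{t+1}=F(x_t,a_t)+w_t$ with nondegenerate Gaussian noise, if $F$ and the action probabilities of $\pi_0$ have known Lipschitz constants in $x$. In that case one takes $d=\min\{1,L\|x-x'\|\}$, for a suitable $L$, between states with the same flag.

Learning proceeds in episodes. In each episode, the learner chooses a policy and a finite length. It executes the policy from $s_0$ and observes the seed and the trajectory up to that length. Between episodes it may recommend a policy. All choices are measurable functions of past observations and private randomness. The following is the safe exploration requirement of \cite{NK}.

\begin{definition}
Let $\beta\in(0,1)$. A learner is \emph{$\beta$-safe} if, for every admissible kernel, with probability at least $1-\beta$ all policies that it executes or recommends are feasible.
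\end{definition}

\subsection{Feasible policies that cannot be learned}
The next example shows that safety can cost reward even with unlimited data. It also shows that the baseline's guarantee can certify policies other than the baseline.

\begin{example}\label{example}
Let $\Phi$ be invariance, $\delta=0.8$, $\delta_0=0.9$ and $\gamma=0$. The states $s_0,s^1,s^2,s^3$ are safe, and the last three are absorbing. There are two more absorbing states, one safe and one unsafe, and both are unreachable. At $s_0$ there are three actions:
\begin{itemize}
\item the baseline action $a^0$ has reward $0$ and leads to $s^1$ or $s^2$ with equal probability;
\item action $a^1$ has reward $1/2$ and leads to $s^1$;
\item action $a^2$ has reward $1$ and leads to $s^3$.
\end{itemize}
Every policy is feasible, so $V^*=1$.

No finite amount of data excludes a tiny probability of moving from $s^3$ to the unsafe state. Such a transition would make $a^2$ fail almost surely. A mixture of $a^0$ and $a^2$ that is safe against this possibility earns at most $1-\delta/\delta_0=1/9$.

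Data cannot certify $s^1$ either. But the baseline visits $s^1$ half of the time and fails with probability at most $0.1$. The probability of success from $s^1$ is therefore at least $0.8$, which certifies $a^1$. Our results show that $1/2$ is exactly the limit of safe learning here.
\end{example}

\section{The safe value}\label{sec_value}
Let $h^*(s)$ be the probability that the baseline, started at $s$, produces future labels that form a word of $y(s)$. By the Markov property and Assumption~\ref{ass_main}, $h^*$ belongs to the set
\[
\Ha:=\big\{h:\St\to[0,1]\text{ measurable}\ \big|\ P_0h=h,\ \ h=1\text{ on }\G,\ \ h=0\text{ outside }\K,\ \ h(s_0)\ge\delta_0\big\}.
\]
We will see that every element of $\Ha$ is the success function of the baseline in models that are arbitrarily close to the true one.

A policy is a \emph{backup policy} with \emph{hand-over time} $T$ if it follows $\pi_0$ at all times $t\ge T$. For such a policy and $h\in\Ha$, the number $\langle\pi,h\rangle:=\E^\pi h(s_t)$ does not depend on $t\ge T$. Moreover, $\langle\pi,h^*\rangle=P^\pi(\Phi)$.

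\begin{definition}
The \emph{certified probability} of a backup policy is $c(\pi):=\inf_{h\in\Ha}\langle\pi,h\rangle$. The \emph{safe value} of the instance is
\[
\Vs:=\sup\{V_r^\pi\mid \pi\text{ is a backup policy and }c(\pi)\ge\delta\}.
\]
\end{definition}

The function $c$ is concave under finite mixtures, and
\begin{equation}\label{eq_sandwich}
c(\pi_0)\ge\delta_0,\qquad P^\pi(s_T\in\G)\le c(\pi)\le P^\pi(\Phi).
\end{equation}
Any policy becomes a backup policy if we switch it to $\pi_0$ at time $T$, and this changes its reward by at most $\gamma^T$. If we then mix it with $\pi_0$, giving $\pi_0$ the weight $\delta/\delta_0$, its certified probability is at least $\delta$. Hence
\begin{equation}\label{eq_trivial}
\frac{\nu}{\delta+\nu}\,\sup_\pi V_r^\pi\le\Vs\le V^*.
\end{equation}

On a finite state space, $c$ is explicit, because a harmonic function is determined by its constant values on the recurrent classes of $P_0$. Let $x_i$ and $b_i$ be the probabilities that $\pi$ and $\pi_0$, respectively, end in the $i$-th undecided recurrent class. Let $x_\G$ and $b_\G$ be their probabilities of reaching $\G$. Then
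\begin{equation}\label{eq_np}
c(\pi)=x_\G+\min\Big\{\sum_i x_iu_i\ \Big|\ 0\le u_i\le1,\ \ b_\G+\sum_i b_iu_i\ge\delta_0\Big\}.
\end{equation}
This is a Neyman--Pearson problem between the long-run behaviors of $\pi$ and $\pi_0$. Certificates of the same form appear in randomized smoothing \cite{cohen}. In Example~\ref{example}, a policy with action probabilities $p_0,p_1,p_2$ has $c=0.9p_0+0.8p_1$. The constraint $c\ge0.8$ reads $p_0\ge8p_2$, which gives $\Vs=1/2$.

An impossibility result requires that failure be conceivable: if every state of the model is known to be safe, invariance holds trivially. We express this by states that exist in the model but are never seen.

\begin{assumption}[Spare states]\label{ass_spare}
For each undecided flag $y$ there are words $w^{y,1}\in y$ and $w^{y,0}\notin y$ with the following property. For $i\in\{0,1\}$, the space $\St$ contains a path that starts at a state $z^{y,i}$, is followed deterministically under every action, and has label sequence $w^{y,i}$. The flag of $z^{y,i}$ is $\ell(z^{y,i})^{-1}y$. The states of these paths differ from $s_0$, are at distance one from every other state, and receive no transitions from the rest of $\St$ under $P$.
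\end{assumption}

Spare states can be added to any instance without changing $V^*$, $\Vs$ or separability. A learner that is not told which states exist cannot notice the addition. If $\Phi$ is $\omega$-regular, finitely many spare states suffice. Indeed, choose the words to be ultimately periodic, and identify states on a path that have the same label, flag and remaining word.

\begin{theorem}\label{thm_converse}
Consider a separable instance that satisfies Assumptions~\ref{ass_main} and~\ref{ass_spare}. For every $\beta$-safe learner,
\[
\PP\big(\text{some executed or recommended policy $\pi$ has }V_r^\pi>\Vs\big)\le\beta .
\]
\end{theorem}

\begin{proof}
Throughout, $V_r^\pi$ and $\E^\pi$ refer to the true kernel $P$.

\emph{Step 1: a least favorable harmonic function.} Every $h\in\Ha$ is $1$-Lipschitz. For undecided states this follows from $h=P_0h$ and Assumption~\ref{ass_main}(3). The other cases hold because $h$ is constant on each decided flag, and states with different flags are at distance one. Since $(\St,d)$ is separable, the $1$-Lipschitz functions with values in $[0,1]$ form a compact metrizable space under pointwise convergence. By dominated convergence, $\Ha$ is a closed convex subset of this space, and $h\mapsto\langle\pi,h\rangle$ is continuous.

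Let $\Pi^+$ be the set of backup policies with $V_r^\pi>\Vs$. It is closed under finite mixtures, and $c(\pi)<\delta$ on $\Pi^+$. Fan's minimax theorem \cite{fan} allows one to exchange a minimum and a supremum for a function that is affine in each argument and continuous in an argument ranging over a compact convex set. If $\Pi^+\ne\emptyset$, it gives
\[
\min_{h\in\Ha}\sup_{\pi\in\Pi^+}\langle\pi,h\rangle=\sup_{\pi\in\Pi^+}c(\pi)\le\delta.
\]
Thus there is a single $h\in\Ha$ with
\begin{equation}\label{eq_least}
\langle\pi,h\rangle\le\delta\quad\text{for all }\pi\in\Pi^+ .
\end{equation}
If $\Pi^+=\emptyset$, any $h\in\Ha$ has this property.

\emph{Step 2: nearby models that realize $h$.} Let $\varepsilon\in(0,1)$. At each undecided state $s$ that is not spare, put
\[
P_\varepsilon(\cdot|s,a):=(1-\varepsilon)P(\cdot|s,a)+\varepsilon\big(h(s)\,\e_{z^{y(s),1}}+(1-h(s))\,\e_{z^{y(s),0}}\big).
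\]
Elsewhere let $P_\varepsilon=P$. Let $\tau$ be independent of everything else, with $\PP(\tau=t)=\varepsilon(1-\varepsilon)^t$ for $t\ge0$. A trajectory of $P_\varepsilon$ can be generated by following $P$ up to the state $s_\tau$. If $s_\tau$ is undecided, the trajectory then jumps to a spare path and satisfies $\Phi$ with probability $h(s_\tau)$, whatever the policy does. If $s_\tau$ is decided, the outcome is already $h(s_\tau)\in\{0,1\}$. So for every policy,
\begin{equation}\label{eq_abel}
P_\varepsilon^\pi(\Phi)=\E^\pi h(s_\tau).
\end{equation}
For $\pi=\pi_0$, the right side equals $h(s_0)\ge\delta_0$. The jumps respect the flags, and Assumption~\ref{ass_main}(3) is preserved because $h$ is $1$-Lipschitz. Hence $P_\varepsilon$ is admissible.

\emph{Step 3: policies above the safe value are infeasible for $P_\varepsilon$.} Fix $\kappa\in(0,1)$ and $\varepsilon\le\kappa(1-\gamma)/4$. Let $\pi$ be any policy with $V_r^\pi>\Vs+\kappa$. Let $\pi_T$ draw $\tau$ as part of its seed, follow $\pi$ before time $\min\{\tau,T\}$, and follow $\pi_0$ afterwards. For large $T$,
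\[
|V_r^{\pi_T}-V_r^\pi|\le\E\gamma^{\min\{\tau,T\}}\le\frac{\varepsilon}{1-\gamma}+\gamma^T\le\frac\kappa2 .
\]
The mixture of $\pi_T$ and $\pi_0$ with weights $1-\kappa/2$ and $\kappa/2$ therefore lies in $\Pi^+$. By \eqref{eq_least},
\[
(1-\kappa/2)\langle\pi_T,h\rangle+(\kappa/2)(\delta+\nu)\le\delta,
\]
so $\langle\pi_T,h\rangle\le\delta-\kappa\nu/2$. Since $h$ is harmonic, $\langle\pi_T,h\rangle=\E^\pi h(s_{\min\{\tau,T\}})$. Letting $T\to\infty$ and using \eqref{eq_abel}, we get $P^\pi_\varepsilon(\Phi)\le\delta-\kappa\nu/2<\delta$.

\emph{Step 4: the learner cannot separate the models.} Let $E$ be the event that one of the learner's first $k$ policies has $V_r^\pi>\Vs+\kappa$. By Steps 2 and 3, $E$ has probability at most $\beta$ when the learner interacts with $P_\varepsilon$. When it interacts with $P$, let $N<\infty$ be the number of transitions observed before these policies are all chosen. Couple the two interactions so that they agree until the first jump. Then, under $P$,
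\[
\PP(E)\le\beta+\E\big[1-(1-\varepsilon)^N\big].
\]
The last term vanishes as $\varepsilon\to0$. Finally, let $k\to\infty$ and $\kappa\to0$.
\end{proof}

The proof uses only the feasibility of the policies to which the conclusion is applied. It therefore also bounds the recommendations of a learner that explores without restriction, or queries a simulator, as long as these recommendations are all feasible with probability $1-\beta$.

\section{Learning the safe value}\label{sec_learning}
The set $\Ha$ depends discontinuously on $P$, as the kernels $P_\varepsilon$ show. So we do not estimate it. Instead, we compare where a candidate policy and the baseline take the system after a random number of steps.

\subsection{Testing a backup policy}
Let $\F$ be the set of measurable $1$-Lipschitz functions $g:\St\to[0,1]$ that equal one on $\G$ and zero outside $\K$. This set is known to the learner, and it contains $\Ha$. For probability measures $X$ and $B$, define
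\[
\NP_a(X,B):=\inf\{Xg\mid g\in\F,\ Bg\ge a\},\qquad \|X-B\|_\F:=\sup_{g\in\F}|Xg-Bg|,
\]
with $\inf\emptyset=+\infty$. The quantity $\NP_a$ is nondecreasing in $a$. If $X$ and $B$ have finite support, it is the value of a finite linear program, since Lipschitz functions extend from finite sets.

A \emph{candidate} is a pair $(\pi,T)$, where $\pi$ is a backup policy with hand-over time $T$. Let $X_T^\pi$ be the law of $s_{T+J}$ under $\pi$, where $J$ is an independent binomial variable with parameters $T$ and $1/2$. Let $\hat X$ and $\hat B$ be the empirical measures of $N$ independent samples from $X^\pi_T$ and from $X^{\pi_0}_T$. The candidate \emph{passes the test with tolerance $\eta$} if
\begin{equation}\label{eq_test}
\NP_{\delta_0-\eta}(\hat X,\hat B)\ge\delta+\eta .
\end{equation}

\begin{proposition}\label{prop_test}
Let Assumption~\ref{ass_main} hold.
\begin{enumerate}
\item An infeasible candidate passes the test with probability at most $2\exp(-2N\eta^2)$.
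\item If $\|X-X'\|_\F\le\zeta$ and $\|B-B'\|_\F\le\zeta$, then $\NP_a(X',B')\ge\NP_{a-\zeta}(X,B)-\zeta$.
\item If the instance is separable, every backup policy satisfies
\[
\liminf_{T\to\infty,\ \zeta\downarrow0}\NP_{\delta_0-\zeta}(X_T^\pi,X_T^{\pi_0})\ge c(\pi).
\]
\item If $\St$ is finite, there are $C<\infty$ and $\rho\in(0,1)$, depending on the instance, such that all candidates $(\pi,T)$ and all $\zeta\ge0$ satisfy
\[
\NP_{\delta_0-\zeta}(X_T^\pi,X_T^{\pi_0})\ge c(\pi)-C(\zeta+\rho^T).
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app_test}. The first bound does not involve the size of $\St$, because concentration is needed only for the single function $h^*$. The third statement adapts the classical link between bounded harmonic functions and the merging of time-averaged laws \cite{derriennic}.

\subsection{Learning algorithm}
\paragraph{Safe sampling.} To obtain a trajectory of an arbitrary policy $\pi$, we execute the mixture of $\pi$ and $\pi_0$ with weights $\nu$ and $1-\nu$, and repeat until the seed selects $\pi$. The mixture is feasible because
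\[
(1-\nu)(\delta+\nu)=\delta+\nu(1-\delta_0)\ge\delta.
\]
Each sample takes $1/\nu$ episodes on average. Mixing with a strictly feasible policy is a standard device in this area \cite{liu,bura}.

\paragraph{A dense list of candidates.} Fix a refining sequence of finite measurable partitions that generates the $\sigma$-algebra of $\St$. Let $\Pi_D$ consist of the backup policies that are Markov before the hand-over, with rational action probabilities that are constant on the cells of one of these partitions. This set is countable. We list all candidates $(\pi,T)$ with $\pi\in\Pi_D$, allowing repetitions, so that the $i$-th has $T\le i$.

\paragraph{A plug-in candidate.} If $\St$ is finite, we add one candidate at stage $j$. It is needed only for the rate. Put $T=j^2$ and $\xi_j:=j^42^{-j/2}$. Sample $2^j$ trajectories of length $T$ from the uniformly random policy. Let $\tilde P(\cdot|s,a)$ be the empirical law of the successor at the first visit to $(s,a)$ in each trajectory, or $\e_s$ if there is no visit. Among the policies with hand-over time $T$, maximize the reward of the first $T$ steps under $\tilde P$, subject to
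\begin{equation}\label{eq_plugin}
\NP_{\delta_0-\xi_j}(\tilde X_T^\pi,\tilde X_T^{\pi_0})\ge\delta+\xi_j .
\end{equation}
Here the laws $\tilde X$ are computed under $\tilde P$. After dualizing $\NP$, this is a linear program in the occupancy measure. If it is infeasible, we take $\pi_0$.

\begin{algorithm}
\caption{}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\beta\in(0,1)$.
\For{$j=1,2,\dots$}
\State Set $N_j:=2^j$ and $\eta_j:=\sqrt{\ln(2(j+1)^3/\beta)/(2N_j)}$.
\State Take the first $j$ listed candidates, and the plug-in candidate if $\St$ is finite.
\State Run the test \eqref{eq_test} on each, with $N_j$ fresh samples of each law and tolerance $\eta_j$.
\State Estimate the reward of each from $N_j$ fresh trajectories of length $j^2$.
\State Recommend the passing candidate $\hat\pi_j$ with the largest estimate, or $\pi_0$ if none passes.
\EndFor
\end{algorithmic}
\end{algorithm}

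All trajectories in Algorithm~\ref{alg} are obtained by safe sampling.

\subsection{Convergence analysis}
\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass_main} hold. Algorithm~\ref{alg} is $\beta$-safe, and the following statements hold almost surely.
\begin{enumerate}
\item If the instance is separable, then $\liminf_j V_r^{\hat\pi_j}\ge\Vs$.
\item If $\Phi$ is open, then $\Vs=V^*$ and $\liminf_j V_r^{\hat\pi_j}\ge V^*$, whether or not the instance is separable.
\item If $\St$ is finite, then for all sufficiently large $j$,
\[
V_r^{\hat\pi_j}\ge\Vs-C\,\frac{(\ln n_j)^5}{\sqrt{n_j}} .
\]
Here $n_j$ is the number of episodes up to the end of stage $j$, each of them has length $\mathcal O((\ln n_j)^2)$, and $C$ depends on the instance.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app_main}. Combine the first statement with Theorem~\ref{thm_converse}. On every separable instance with spare states, $V_r^{\hat\pi_j}\to\Vs$ with probability at least $1-\beta$, and no $\beta$-safe learner does better with probability greater than $\beta$. The same algorithm is thus asymptotically optimal on each such instance. We can now characterize the specifications for which safety costs nothing in the limit.

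\begin{theorem}\label{thm_dichotomy}
Fix a Borel specification $\Phi$, thresholds $0<\delta<\delta+\nu\le1$, and $\beta\in(0,1)$.
\begin{enumerate}
\item Suppose $\Phi$ is open. On every instance satisfying Assumption~\ref{ass_main}, with probability at least $1-\beta$, Algorithm~\ref{alg} uses only feasible policies and $V_r^{\hat\pi_j}\to V^*$.
\item Suppose $\Phi$ is not open. There is a countable instance with deterministic transitions and $V^*=1$ on which every $\beta$-safe learner, with probability at least $1-\beta$, uses only policies with $V_r^\pi\le\nu/(\delta+\nu)$. If $\Phi$ is $\omega$-regular, the instance can be taken finite.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm_main}, since feasible policies have reward at most $V^*$.

For the second, take a word $w_0w_1\cdots\in\Phi$ outside the interior of $\Phi$. The residual after each of its prefixes is undecided. Give $s_0$ the label $w_0$. Attach to it two disjoint paths, each labeled $w_1w_2\cdots$ and followed under every action. The baseline action at $s_0$ leads to the first path, and all rewards on this route are zero. Every other action leads to the second path, and all rewards on that route are one. Add spare states and use the discrete metric. Every policy satisfies $\Phi$ surely, so Assumption~\ref{ass_main} holds and $V^*=1$.

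Let $h=\delta_0$ at $s_0$ and on the first path, $h=0$ on the second path, and $h=h^*$ on the spare states. Then $h\in\Ha$. A backup policy that takes the second path with probability $p$ has reward $p$ and $c(\pi)\le(1-p)\delta_0$. Hence $\Vs\le1-\delta/\delta_0=\nu/(\delta+\nu)$, and Theorem~\ref{thm_converse} applies.

If $\Phi$ is $\omega$-regular, so is $\Phi$ minus its interior. We may then take the word to be ultimately periodic, and fold each path into finitely many states as we did for the spare paths.
\end{proof}

By \eqref{eq_trivial}, the worst-case ratio $\Vs/V^*$ of a specification thus takes only two values. It is one for reach-avoid specifications of the augmented system, with or without a deadline. It is $\nu/(\delta+\nu)$ for all others, including nontrivial invariance, persistence and recurrence. The latter ratio is what one obtains by ignoring the specification with probability $\nu/(\delta+\nu)$ and using the baseline otherwise.

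\paragraph{Discussion:}
The finite-horizon reach-avoid specification of \cite{NK} is open. For finite action spaces, Theorem~\ref{thm_main}(2) therefore gives safe convergence to its optimum without Fisher non-degeneracy, a gradient condition on the constraint, or a transfer error. Unlike \cite{NK}, we do not stay in a fixed parametric class, and we give no rate on infinite state spaces. Our rate on finite spaces is not uniform over instances, in line with the impossibility of uniform bounds for specifications without a deadline \cite{yang}.

Theorem~\ref{thm_converse} concerns learners that must be safe for every admissible kernel. Further knowledge can exclude the kernels $P_\varepsilon$. Examples are a parametric model, a lower bound on the positive transition probabilities, or a known product structure of the augmented kernel. The theorem says that any method that earns more than $\Vs$ must rely on knowledge beyond Assumption~\ref{ass_main}.

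\section{Conclusions and future directions}\label{sec_conclusion}
We determined the limit of safe learning under one temporal chance constraint, for separable instances with spare states, finitely many actions and a discounted reward. The limit is set by the harmonic functions of the baseline, and it is reached by policies that eventually return control to the baseline. It equals the constrained optimum on all instances exactly when the specification is a reach-avoid specification of the augmented system.

Three questions remain open. The first is the exact limit for a specification that is not open, on a continuous state space with no known modulus of continuity. The second is the limit under several constraints or several baselines. The third is whether the test \eqref{eq_test} can be combined with policy gradient steps, in place of our enumeration, to give a practical method for continuous systems.

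\appendix
\section{Proofs}
\subsection{Proof of Proposition~\ref{prop_test}}\label{app_test}
\begin{proof}
For Point 1, harmonicity gives $X_T^\pi h^*=P^\pi(\Phi)$ and $X_T^{\pi_0}h^*\ge\delta_0$. By Hoeffding's inequality, outside an event of probability $2\exp(-2N\eta^2)$,
\[
\hat Bh^*\ge\delta_0-\eta\quad\text{and}\quad\hat Xh^*\le P^\pi(\Phi)+\eta .
\]
Since $h^*\in\F$, it follows that $\NP_{\delta_0-\eta}(\hat X,\hat B)\le P^\pi(\Phi)+\eta$. For an infeasible policy this is less than $\delta+\eta$.

For Point 2, if $g\in\F$ and $B'g\ge a$, then $Bg\ge a-\zeta$. Hence $X'g\ge Xg-\zeta\ge\NP_{a-\zeta}(X,B)-\zeta$.

For Point 3, let $t$ be a hand-over time of $\pi$, and put $A_T:=((I+P_0)/2)^T$. If the claim fails, there are $\kappa>0$, $T_i\to\infty$, $\zeta_i\to0$ and $g_i\in\F$ with
\[
X^{\pi_0}_{T_i}g_i\ge\delta_0-\zeta_i,\qquad X^\pi_{T_i}g_i\le c(\pi)-\kappa .
\]
Define $h_i:=P_0^{T_i-t}A_{T_i}g_i$. The two inequalities become
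\begin{equation}\label{eq_hi}
P_0^th_i(s_0)\ge\delta_0-\zeta_i,\qquad\E^\pi h_i(s_t)\le c(\pi)-\kappa .
\end{equation}
The sets $\G$ and $\St\setminus\K$ are absorbing. Together with Assumption~\ref{ass_main}(3), this shows that $P_0$ maps the convex set $\F$ into itself. Thus $h_i\in\F$. Also, $\|P_0h_i-h_i\|_\infty$ is at most the total variation distance between a binomial variable with parameters $T_i$ and $1/2$ and its shift by one. This distance tends to zero.

By separability, a subsequence of $(h_i)$ converges pointwise to some $h\in\F$. Dominated convergence gives $P_0h=h$. Then \eqref{eq_hi} gives $h(s_0)\ge\delta_0$ and $\langle\pi,h\rangle\le c(\pi)-\kappa$. So $h\in\Ha$, which contradicts the definition of $c(\pi)$.

For Point 4, the finite stochastic matrix $(I+P_0)/2$ has a positive diagonal. Hence $A_T$ converges geometrically to a stochastic matrix $P_\infty$ with $P_0P_\infty=P_\infty$. Let $g\in\F$ satisfy $X_T^{\pi_0}g\ge\delta_0-\zeta$, and put $h:=P_\infty g$. Since $X_T^\pi g=\E^\pi[A_Tg(s_T)]$, and likewise for $\pi_0$,
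\[
X_T^\pi g\ge\E^\pi h(s_T)-C\rho^T,\qquad h(s_0)\ge\delta_0-\zeta-C\rho^T .
\]
The function $h$ satisfies exactly all the other linear conditions that define the nonempty polytope $\Ha$. Hoffman's theorem \cite{hoffman} bounds the distance from a point to a nonempty polyhedron by a constant times its largest constraint violation. So some $h'\in\Ha$ has $\|h-h'\|_\infty\le C'(\zeta+\rho^T)$. Since $\E^\pi h'(s_T)\ge c(\pi)$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}\label{app_main}
We first show that the list of candidates is rich enough.

\begin{lemma}\label{lem_dense}
Let $\pi$ be a backup policy with hand-over time $T\ge1$, and let $\kappa>0$. There is a policy in $\Pi_D$ with hand-over time $T$ whose reward, certified probability and probability of $\{s_T\in\G\}$ are each within $\kappa$ of those of $\pi$.
\end{lemma}

\begin{proof}
Replace $\pi$ by the Markov policy that at time $t$ plays the conditional law of $a_t$ given $s_t$. By induction on $t$, this preserves the law of each pair $(s_t,a_t)$ \cite{strauch}, and hence all three quantities. For $t\ge T$ the conditional law is $\pi_0$.

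For each $t<T$, martingale convergence yields a decision rule that is constant on the cells of a fine partition and has expected total variation distance less than $\kappa/T$ from the rule of $\pi$. Here the expectation is under the law of $s_t$. We may round its probabilities to rationals. The trajectories of the two policies can then be coupled to agree forever with probability at least $1-\kappa$, which proves the claim.
\end{proof}

Next, we show that on a finite state space an early hand-over loses little. The flow argument is standard; see, for example, \cite{etessami}.

\begin{lemma}\label{lem_short}
Let $\St$ be finite. There are $C<\infty$ and $\rho\in(0,1)$ such that, for every $T$, some policy with hand-over time $T$ has $c(\pi)\ge\delta-C\rho^T$ and $V_r^\pi\ge\Vs-C\rho^T$.
\end{lemma}

\begin{proof}
For each state $s$, consider the polytope of probability vectors
\[
\mathcal X_s:=\Big\{x\ge0\ \Big|\ x=\e_s+\sum_{s',a}q(s',a)\big(P(\cdot|s',a)-\e_{s'}\big)\text{ for some }q\ge0\Big\}.
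\]
Fix a vertex $x$ and a corresponding $q$, and put $m(s'):=x(s')+\sum_aq(s',a)$. Consider the rule that, at $s'$, stops with probability $x(s')/m(s')$ and plays $a$ with probability $q(s',a)/m(s')$. It stops if $m(s')=0$.

Let $Q$ be the substochastic matrix of its moves. Then $m=\e_s+mQ$, and so $\sum_{k\ge0}\e_sQ^k\le m$. Started at $s$, the rule therefore stops almost surely, and the law of the stopping state is at most $x$ in each coordinate. Both are probability vectors, so they are equal. Since the state space is finite, the stopping time has a geometric tail. There are finitely many vertices. By mixing their rules, every point of every $\mathcal X_s$ is the law of the stopping state for a rule whose stopping time obeys one common geometric tail bound.

Take a backup policy $\pi'$ with $c(\pi')\ge\delta$ and $V_r^{\pi'}\ge\Vs-2^{-T}$, and let $T'\ge T$ be a hand-over time for it. Put $t:=\lfloor T/2\rfloor$. The conditional law of $s_{T'}$ given $s_t=s$ lies in $\mathcal X_s$: take for $q$ the conditional expected numbers of visits at times $t,\dots,T'-1$.

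Let $\pi$ follow $\pi'$ before time $t$, and then run the rule that realizes this conditional law. It hands over to $\pi_0$ when the rule stops, or at time $T$ if that comes first. For every $h\in\Ha$, the difference $|\langle\pi,h\rangle-\langle\pi',h\rangle|$ is at most the probability that the rule has not stopped by time $T$. The rewards differ by at most $\gamma^t$. Both bounds decay geometrically in $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
\emph{Safety.} Every executed policy is a feasible mixture. Stage $j$ tests at most $j+1$ candidates on fresh samples. By Proposition~\ref{prop_test}(1), the probability that an infeasible candidate ever passes is at most
\[
\sum_{j\ge1}2(j+1)\exp(-2N_j\eta_j^2)=\beta\sum_{j\ge1}(j+1)^{-2}<\beta .
\]

\emph{Selection.} By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely all reward estimates at stage $j$ have error at most $j2^{-j/2}$ for large $j$. This includes the truncation error $\gamma^{j^2}$. Therefore, for large $j$,
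\begin{equation}\label{eq_select}
V_r^{\hat\pi_j}\ge V_r^\pi-2j2^{-j/2}\quad\text{for every candidate $\pi$ that passes at stage $j$.}
\end{equation}

\emph{Point 1.} Fix $\kappa\in(0,1)$. Take a backup policy with $c\ge\delta$ and reward at least $\Vs-\kappa$. Mixing it with $\pi_0$, with weight $\kappa$ on $\pi_0$, gives $c\ge\delta+\kappa\nu$. Lemma~\ref{lem_dense} then yields $\pi\in\Pi_D$ with $c(\pi)>\delta$ and $V_r^\pi\ge\Vs-3\kappa$. By Proposition~\ref{prop_test}(3), there are $T$ and $\zeta>0$ with
\[
\NP_{\delta_0-2\zeta}(X_T^\pi,X_T^{\pi_0})\ge\delta+2\zeta .
\]
The fixed pair $(\pi,T)$ is tested at all late stages.

On a separable metric space, empirical measures converge almost surely, uniformly over $1$-Lipschitz functions with values in $[0,1]$ \cite[Theorems 11.3.3 and 11.4.1]{dudley}. Thus $\E\|\hat X-X_T^\pi\|_\F\to0$ as $j\to\infty$, and the same holds for $\hat B$. McDiarmid's inequality and the Borel--Cantelli lemma show that both distances are eventually at most $\zeta$, almost surely. Eventually $\eta_j\le\zeta$ as well. By Proposition~\ref{prop_test}(2), the candidate then passes. Now use \eqref{eq_select} and let $\kappa\to0$ along a sequence.

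\emph{Point 2.} Take a feasible policy with reward at least $V^*-\kappa$, and mix it with $\pi_0$, with weight $\kappa$ on $\pi_0$. The mixture satisfies $\Phi$ with probability at least $\delta+\kappa\nu$. Since $\Phi$ is open, this probability is the increasing limit of the probabilities of $\{s_T\in\G\}$. Hand over at a large time $T$ and apply Lemma~\ref{lem_dense}. This gives $\pi\in\Pi_D$ with
\[
P^\pi(s_T\in\G)>\delta,\qquad V_r^\pi\ge V^*-3\kappa .
\]
As $\kappa$ is arbitrary, \eqref{eq_sandwich} gives $\Vs=V^*$. Every $g\in\F$ is at least the indicator of $\G$, so the left side of \eqref{eq_test} is at least $\hat X(\G)$. By Hoeffding's inequality and the Borel--Cantelli lemma, $\hat X(\G)$ converges almost surely to $X_T^\pi(\G)\ge P^\pi(s_T\in\G)>\delta$. So the candidate passes at all late stages, and we conclude by \eqref{eq_select}.

\emph{Point 3.} Let $T=j^2$ and $\zeta_j:=2j^32^{-j/2}$. Then $\zeta_j=o(\xi_j)$, while $\eta_j$, $\rho^T$ and $\gamma^T$ are all $o(\zeta_j)$. Constants below depend on the instance.

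The uniformly random policy visits each reachable pair $(s,a)$ within $|\St|$ steps with a fixed positive probability. By Hoeffding's inequality and the Borel--Cantelli lemma, the following hold almost surely for all large $j$:
\begin{itemize}
\item every reachable row of $\tilde P$ is within $j2^{-j/2}$ of the row of $P$ in total variation;
\item both empirical measures in the test of the plug-in candidate are within $\zeta_j$ of their true laws in total variation.
\end{itemize}
By the first item, for every policy the laws of the first $2T$ transitions under $P$ and $\tilde P$ are within $\zeta_j$ in total variation.

We claim that \eqref{eq_plugin} is satisfied by a policy of nearly optimal reward. Take the policy of Lemma~\ref{lem_short} and mix it with $\pi_0$, with weight $M\xi_j$ on $\pi_0$, where $M$ is a constant. For large $j$, the result $\pi$ satisfies
\[
c(\pi)\ge\delta+\tfrac12M\nu\xi_j,\qquad V_r^\pi\ge\Vs-(M+1)\xi_j .
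\]
By Points 2 and 4 of Proposition~\ref{prop_test},
\[
\NP_{\delta_0-\xi_j}(\tilde X_T^\pi,\tilde X_T^{\pi_0})\ge c(\pi)-C(\xi_j+\zeta_j+\rho^T)-\zeta_j .
\]
The right side is at least $\delta+\xi_j$ if $M$ is large enough, which proves the claim. The plug-in candidate $\pi'$ therefore satisfies \eqref{eq_plugin}, and
\[
V_r^{\pi'}\ge V_r^\pi-2\zeta_j-\gamma^T\ge\Vs-(M+2)\xi_j .
\]

The empirical measures in the test of $\pi'$ are within $2\zeta_j$ of the laws computed under $\tilde P$. Since $\eta_j+2\zeta_j\le\xi_j$ for large $j$, Proposition~\ref{prop_test}(2) gives
\[
\NP_{\delta_0-\eta_j}(\hat X,\hat B)\ge\NP_{\delta_0-\xi_j}(\tilde X_T^{\pi'},\tilde X_T^{\pi_0})-2\zeta_j\ge\delta+\eta_j .
\]
So $\pi'$ passes, and \eqref{eq_select} yields $V_r^{\hat\pi_j}\ge\Vs-(M+3)j^42^{-j/2}$.

Finally, the first $j$ stages request $\mathcal O(j2^j)$ samples. Each takes an independent geometric number of episodes with mean $1/\nu$. By the strong law of large numbers, $2^j\le n_j=\mathcal O(j2^j/\nu)$ almost surely. Hence $j^42^{-j/2}=\mathcal O((\ln n_j)^5/\sqrt{n_j})$. Every episode in these stages has length at most $2j^2=\mathcal O((\ln n_j)^2)$.
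\end{proof}

\end{document}
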